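# Recovering the Hypercube from a Uniform Edge Sample in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypercube on $n=2^d$ vertices has $d$ overlapping sparsest cuts, one for each coordinate. Kapralov, Trevisan and Wrzos-Kaminska showed that these cuts can be identified from an unlabelled sample that keeps each edge with probability $p=C\log d/d$. Their estimator optimizes over all balanced cuts, which leaves efficient recovery open. We give a spectral algorithm that runs in time $n^{1+o(1)}$ and attains the information-theoretic thresholds. For $p\ge(1+\varepsilon)/d$, it recovers all $d$ cuts on almost all of the giant component. For $p\ge C\log d/d$, it locates all but a $(1-p)^{(1-\varepsilon)d}$ fraction of the vertices, and this exponent is optimal. For every fixed $p>1/2$, it reconstructs the cube exactly. The results extend to cubes whose edges join points at any fixed Hamming distance. We build on the idea of He, Drineas and Khanna that uniform sampling is effective on the dominant eigenspace of a Laplacian. Averaging over small balls lets us apply this idea at constant average degree.

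## 1 Introduction

Most guarantees for spectral clustering concern graphs made of disjoint, well-separated communities. The hypercube is the simplest graph with many overlapping ones. Each coordinate splits its vertices in half while cutting a $1/d$ fraction of its edges, and any two of these cuts cross.

Suppose that we keep each edge with probability $p$ and hide the vertex labels. Kapralov, Trevisan and Wrzos-Kaminska [9] proved that for $p=C\log d/d$, the sparsest balanced cut of the sample is $1/\mathrm{poly}(d)$-close to a coordinate cut. Finding a sparsest balanced cut is NP-hard in general, so their theorem leaves the following question.

*Can the coordinate cuts be recovered in polynomial time, and from how sparse a sample?*

The coordinates span the first nontrivial eigenspace of the Laplacian, which suggests a spectral method. However, the usual analysis of edge sampling requires a large constant times $n\log n$ samples, and the entire cube has only $\frac12n\log_2n$ edges. The obstruction is real. At $p=C\log d/d$ there are $n/\mathrm{poly}(d)$ isolated vertices, so the kernel of the sampled Laplacian is far larger than the eigenspace we seek.

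He, Drineas and Khanna [8] proposed analysing uniform sampling on the *dominant* eigenspace, which remains after the bottom $k$ eigenvectors are removed. When the Laplacian is well conditioned there, no edge has much more influence than any other. We follow this approach with an unusually large $k$, a small power of $n$. The dominant eigenspace of the cube then has constant condition number, and a short product of uniformly sampled operators filters it out. The bottom eigenspace is still small enough to be controlled by symmetry.

**Theorem 1.1** (Informal version of Theorems 4.2 and 4.3). *Given an unlabelled uniform edge sample of the hypercube, in time $n^{1+o(1)}$ one can, with high probability and up to a symmetry of the cube:*

1. *recover every coordinate cut on almost all of the giant component, if $p=c/d$ with $c>1$;*
2. *recover all coordinates of all but $n(1-p)^{(1-\varepsilon)d}$ vertices, if $p\ge C_\varepsilon\log d/d$;*
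3. *recover all coordinates of all vertices, if $p>1/2$ is fixed.*

*The threshold $c=1$, the exponent in the second statement and the threshold $p=1/2$ are optimal, even with unlimited computation.*

The second statement gives the $1/\mathrm{poly}(d)$ accuracy of [9], at the same order of sampling rate, in almost-linear time. The first shows that efficient recovery begins as soon as the sample has a giant component.

**Technical Contributions.**

- *Uniform sampling at constant degree.* We use one part of the sample to average over balls of radius $\mathrm{polylog}(d)$. After this averaging, each edge has so little influence that the $\log n$ loss in matrix concentration is harmless.
- *Separating eigenvalues at distance $1/d$.* The averaging shifts eigenvalues by more than the gaps between them. We show that it nevertheless keeps the bottom eigenvectors almost orthogonal and keeps the coordinates in the same place in the spectral order.
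- *An optimal error exponent.* Our basic algorithm abstains on some vertices and is almost always right on the others. Voting over independent runs brings its error down to nearly the probability that a vertex is isolated.

## 2 Related Work

**Recovering Overlapping Cuts.** The closest work is [9], which introduced this recovery problem. Its proof combines the Friedgut–Kalai–Naor theorem with Karger's cut counting. It also obtains exact recovery for suitable samples of hypercube-like graphs. Its rate $\log d/d$ has the optimal order for $1/\mathrm{poly}(d)$ error over *all* vertices. Our first result goes below that rate because it concerns the giant component. We know of no earlier polynomial-time algorithm at either rate.

**Uniform Sampling and Spectral Sparsification.** Spielman and Srivastava [11] preserve the whole spectrum by sampling according to effective resistance. He, Drineas and Khanna [8] introduce a rank-$(n-k)$ resistance, which is at most $2/\lambda_{k+1}$ on every edge. They use it to analyse uniform sampling by matrix concentration on the dominant eigenspace. We take this division of the spectrum from them. Their sample size is at least of order $n\log n$, so we prove the estimates we need directly.

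**Sparse Random Graphs.** Massoulié [10] and Abbe, Boix-Adserà, Ralli and Sandon [2] repair spectral methods on sparse block models by passing to paths or balls. Our averaging step is related to their constructions. Splitting a sample and correcting labels by a vote is also familiar from block models [1]. The giant component of the percolated cube was found by Ajtai, Komlós and Szemerédi [3] and studied further by Bollobás, Kohayakawa and Łuczak [4]. Exploring disjoint subcubes is a standard device in that literature. The threshold $1/2$ is the connectivity threshold of the cube [6].

**Learning a Rotated Cube.** Recovering coordinate axes from fourth moments goes back to Cardoso [5] and to Frieze, Jerrum and Kannan [7]. Our rounding step is a variant that uses symmetry in place of independence.

## 3 Background

Fix an integer $s\ge1$. Join two points of $\{\pm1\}^d$ when they differ in exactly $s$ coordinates, and let $G=(V,E)$ be the component containing the all-ones vector. The case $s=1$ is the hypercube. The set $V$ is a group under coordinatewise multiplication. It has $n=2^d$ elements for odd $s$ and $n=2^{d-1}$ for even $s$. The degree of $G$ is $\Delta=\binom ds$.

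Let $X\in\mathbb R^{n\times d}$ be the matrix whose row $u$ is the vector $u$. Its columns are the signed indicators of the coordinate cuts. Translations and coordinate permutations preserve $G$, and together they act transitively on $V\times[d]$.

**The Spectrum.** Write the Laplacian as $L=\sum_{e\in E}b_eb_e^T$, where $b_e$ is the signed incidence vector of $e$, and put
$$P=I-\frac{L}{2\Delta}.$$
The characters $\chi_J(u)=\prod_{i\in J}u_i$ form an orthogonal eigenbasis. For even $s$, complementary sets give the same character, and we keep one representative with $|J|\le d/2$. We call $|J|$ the *level* of $\chi_J$.

Let $\omega_j(h)$ be the probability that a uniformly random $h$-subset of $[d]$ has odd intersection with a fixed $j$-subset. It does not matter which of the two sets is random. The eigenvalue of $P$ at level $j$ is $1-\omega_j(s)$.

**The Recovery Problem.** The sample $G_p$ keeps each edge independently with probability $p$. The algorithm knows $d,s,p$ and receives $G_p$ with uniformly random vertex names. It must estimate $X$ up to a signed permutation of the columns.

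**Splitting a Sample.** If $\prod_j(1-p_j)\ge1-p$, we can generate independent samples $G_{p_j}$ from $G_p$. First thin to the rate $1-\prod_j(1-p_j)$. Then, for each surviving edge, draw independent Bernoulli$(p_j)$ indicators conditioned on not all being zero.

**Conventions.** For $c>1$, let $\zeta(c)$ be the positive solution of $1-\zeta=e^{-c\zeta}$. This is the survival probability of a Poisson$(c)$ branching process. We take $d$ large and let implicit constants depend on $s$ and $c$. Running time counts arithmetic operations.

A quantity is *negligible* if it is $O(d^{-A})$ for every fixed $A$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. We write $M\approx M'$ when the operator norm $\|M-M'\|$ is negligible.

## 4 Results

We begin with the spectral structure of $G$.

**Lemma 4.1** (Structure of the spectrum).

1. *For $0\le h\le d^{1/3}$, we have $\omega_0(h)=0$, $\omega_1(h)=h/d$, and $\omega_j(h)\ge\frac{3h}{2d}$ for $2\le j\le d/2$.*
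2. *At every level above $d/50$, the eigenvalue of $P$ lies in $[0,0.99]$.*

Let $\Phi\in\mathbb R^{n\times k}$ have as columns the vectors $\chi_J/\sqrt n$ with $|J|\le d/50$. The entropy bound for binomial sums gives $k\le n^{0.15}$. We call the span of $\Phi$ the *bottom eigenspace* and its orthogonal complement the *dominant eigenspace*. On the latter, $L$ has condition number at most $100$. In the language of [8], every edge has rank-$(n-k)$ resistance at most $100/\Delta$.

### 4.1 Recovery of the Coordinate Cuts

Fix $c>1$ and set
$$r=\lceil\ln^3d\rceil,\qquad \ell=\lceil\ln^{3/2}d\rceil,\qquad q=\frac1{d\Delta}.$$

**Algorithm 1.**

1. *Split.* Generate independent samples $H_0\sim G_{c/\Delta}$ and $H_1,\dots,H_\ell\sim G_q$.
2. *Average.* Let $B(u)$ be the ball of radius $r$ around $u$ in $H_0$, and let $U=\{u:|B(u)|\ge c^r/d\}$. Define $S\in\mathbb R^{n\times n}$ by $S_{uv}=1/|B(u)|$ if $u\in U$ and $v\in B(u)$, and $S_{uv}=0$ otherwise.
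3. *Filter.* Let $L_j$ be the Laplacian of $H_j$, and put $P_j=I-L_j/(2\Delta q)$. Let $T$ be the symmetric part of $SP_1\cdots P_\ell S^T$. Let $\widetilde V\in\mathbb R^{n\times d}$ contain orthonormal eigenvectors for its second through $(d+1)$-st largest eigenvalues.
4. *Find the axes.* Let $y_u$ be row $u$ of $\sqrt n\,\widetilde V$, projected onto the Euclidean ball of radius $d$. On the traceless symmetric $d\times d$ matrices, with the Frobenius inner product, consider the quadratic form
$$\mathcal Q(M)=\frac1n\sum_u(y_u^TMy_u)^2.$$
Project a standard Gaussian element onto the span of the bottom $d-1$ eigenvectors of $\mathcal Q$. Let $g_1,\dots,g_d$ be orthonormal eigenvectors of the resulting matrix.
5. *Round.* Output $\widehat X_{ui}=\operatorname{sign}\langle g_i,y_u\rangle$ for $u\in U$, with $\operatorname{sign}0=1$. Output $\widehat X_{ui}=0$ for $u\notin U$.

**Theorem 4.2** (Main result). *Fix $s\ge1$ and $c>1$, and suppose that $p\Delta\ge c+d^{-1/2}$. Algorithm 1 can be implemented in time $n^{1+o(1)}$. With overwhelming probability,*
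$$|U|\ge(\zeta(c)-o(1))\,n,$$
*and, after a signed permutation of the columns,*
$$\max_{i\in[d]}\ \bigl|\{u\in U:\widehat X_{ui}\ne u_i\}\bigr|=O\!\left(\frac{n\log^3d}{d}\right).$$

For $s=1$ and $pd\to c$, with high probability the giant component has $(\zeta(c)+o(1))n$ vertices and all other components have $O(d)$ vertices [3, 4]. Thus $U$ is almost all of the giant component. If $pd$ is a fixed constant above $1$, we can take $c$ arbitrarily close to it.

For denser samples, put $\mu=-\Delta\ln(1-p)$, so that a vertex is isolated with probability $e^{-\mu}$.

**Theorem 4.3** (Optimal exponent and exact recovery). *Fix $s\ge1$, $A>0$ and $\varepsilon,\delta\in(0,1)$. Each of the following can be achieved in time $n^{1+o(1)}$ with probability at least $1-d^{-A}$, up to a signed permutation of the columns.*

1. *If $2(A+2)\varepsilon^{-1}\ln d\le\mu\le2\ln n$, all but at most $ne^{-(1-\varepsilon)\mu}$ rows of $X$ are recovered exactly.*
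2. *If $\mu\ge(1+\delta)\ln n$, all of $X$ is recovered.*

The second part covers every fixed $p>1/2$ when $s=1$, and $p\ge(1+\delta)\ln n/\Delta$ when $s\ge2$. The following proposition gives the matching lower bounds.

**Proposition 4.4.** *For any algorithm with output $\widehat X\in[-1,1]^{n\times d}$, the following hold with probability $1-o(1)$.*

1. *If $p\Delta\le1$, every entry of $\widehat X^TX$ is $o(n)$.*
2. *If $\mu\le(1-\delta)\ln n$ for a fixed $\delta>0$, at least $(1-o(1))ne^{-\mu}$ rows are wrong under every signed permutation.*

*Proof idea.* The operator $P^\ell$ almost annihilates the dominant eigenspace. Between $S$ and $S^T$, each factor $P$ can be replaced by a very sparse uniform sample. On the bottom eigenspace, $S^TS$ is close to its expectation, which is diagonal by symmetry. The leading eigenvectors of $T$ are therefore the ball averages of the characters. Step 4 removes the remaining rotation by finding the quadratic equations $u_i^2=u_j^2$ that the embedded points approximately satisfy. All proofs are in Appendix A.

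### 4.2 Bounding the Influence of an Edge

The following lemma shows that $S$ retains a constant fraction of the vertices while making $\|Sb_e\|$ very small for every edge.

**Lemma 4.5** (Ball averaging). *For every vertex $u$, we have $\Pr[u\in U]\ge\zeta(c)-o(1)$. Moreover, w.o.p., $\|S\|\le d^{3/2}$ and every column of $S$ has Euclidean norm at most $d^2c^{-r/2}$.*

The radius $r$ is also small enough that averages of local quantities concentrate strongly.

**Lemma 4.6** (Local averages). *In any uniform sample of $G$, suppose that $f_u\in[-1,1]$ depends only on $u$ and on the edges with an endpoint within $G$-distance $r$ of $u$. Then $\frac1n\sum_uf_u$ has variance at most $n^{-1+o(1)}$. In particular, it is w.o.p. within $n^{-1/4}$ of its mean.*

### 4.3 Matrix Concentration and the Dominant Eigenspace

We treat the two parts of the spectrum separately. First, the sampled operators remove the dominant eigenspace.

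**Lemma 4.7** (Filtering by uniform samples). *Let $W=SP^{\ell/2}\Phi$. With overwhelming probability,*
$$T\approx SP^\ell S^T\approx WW^T.$$

Second, averaging respects the bottom eigenspace. For $|J|=j\le d/50$, define
$$a_j=\mathbb E\,(S\chi_J)(u)^2,\qquad t_j=a_j\bigl(1-\omega_j(s)\bigr)^\ell.$$
By symmetry, these numbers do not depend on $u$ or on the choice of $J$. Note that $a_0=\Pr[u\in U]$.

**Lemma 4.8** (The bottom eigenspace). *With overwhelming probability, $W^TW\approx\operatorname{diag}(t_{|J|})$. Both $a_1$ and $t_1$ equal $(1-o(1))a_0$, and*
$$t_0\ge\Bigl(1+\frac1d\Bigr)t_1,\qquad t_j\le\Bigl(1-\frac1{2d}\Bigr)t_1\quad(2\le j\le d/50).$$

Together, the two lemmas identify the computed eigenspace.

**Theorem 4.9** (Eigenspace recovery). *With overwhelming probability, there is an orthogonal matrix $O$ such that*
$$\widetilde V\approx\frac{SXO}{\sqrt{a_1n}}.$$
*The $d$ selected eigenvalues of $T$ are separated from all the others by $\Omega(1/d)$, and the spectrum of $T$ lies in $[-o(1),1+o(1)]$.*

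## 5 Conclusion and Future Work

The coordinate cuts of a sampled hypercube can be recovered in almost-linear time down to the percolation threshold. The whole cube can be recovered down to the connectivity threshold.

Our guarantees are asymptotic, and the parameters were chosen to keep the proofs short. We make no claim about performance at practical dimensions. It would be interesting to reduce the running time to $n\,\mathrm{polylog}(n)$ and to understand recovery near the critical window. The analysis of the bottom eigenspace uses exact symmetry, and extending it to perturbed cubes appears to need a further idea.

## A Proofs

Sections A.1–A.3 deduce the recovery results from Lemmas 4.1 and 4.5–4.8 and Theorem 4.9, which are proved in Sections A.4–A.9.

### A.1 Proof of Theorem 4.2

Step 1 is possible because $c/\Delta+\ell q\le p$. Let $\bar x(u)$ be row $u$ of $SX$, and put $z_u=\bar x(u)/\sqrt{a_1}$. By Lemmas 4.5 and 4.8, $a_1=\Omega(1)$, so $\|z_u\|\le d$.

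The law of the output of Steps 4 and 5, up to a signed permutation, is unchanged by a rotation of the rows of $\widetilde V$. We may therefore take $O=I$ in Theorem 4.9. Projection onto a ball containing $z_u$ cannot increase the distance to $z_u$. Since $\widetilde V$ has only $d$ columns, w.o.p.
$$\frac1n\sum_u\|y_u-z_u\|^2\quad\text{is negligible.}\tag{1}$$

Each point of $B(u)$ differs from $u$ in at most $rs$ coordinates. Hence $\sum_i|\bar x_i(u)-u_i|\le2rs$ for $u\in U$. By symmetry,
$$\mathbb E\bigl[\mathbf 1_{u\in U}\,|\bar x_i(u)-u_i|\bigr]\le\frac{2rs}{d}.\tag{2}$$

*The quadratic form.* If $\|M\|_F=1$, then
$$\bigl|(y_u^TMy_u)^2-(z_u^TMz_u)^2\bigr|\le4d^3\|y_u-z_u\|.$$
By (1), replacing $y_u$ with $z_u$ changes $\mathcal Q$ negligibly. Now apply Lemma 4.6 to the $d^4$ fourth moments of $\bar x$. It follows that $\mathcal Q$ is w.o.p. negligibly close to the form $\mathbb E(z^TMz)^2$, where $z=z_u$ and both $u\in V$ and $H_0$ are random.

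The law of $z$ is invariant under coordinate permutations and under multiplication by elements of $V$. Every $\chi_J$ with $1\le|J|\le4$ is a nontrivial character of $V$. Thus a fourth moment of $z$ vanishes unless its indices pair up. Put $m_4=\mathbb Ez_1^4$ and $m_{22}=\mathbb Ez_1^2z_2^2$, where the subscripts on $z$ now denote coordinates. For traceless symmetric $M$,
$$\mathbb E(z^TMz)^2=(m_4-m_{22})\sum_iM_{ii}^2+2m_{22}\sum_{i\ne j}M_{ij}^2.$$
By (2), both $m_4$ and $m_{22}$ equal $(a_0+o(1))/a_1^2=(1+o(1))/a_0$. This form therefore has eigenvalue $o(1)$ on the $(d-1)$-dimensional space of traceless diagonal matrices. It has eigenvalue at least $1$ on the orthogonal complement. By Theorem B.2, the projection in Step 4 is negligibly close to the projection onto the traceless diagonal matrices.

*The axes.* The Gaussian element has Frobenius norm at most $2d$ w.o.p. Its projection in Step 4 is thus negligibly close to its diagonal part. The difference of any two diagonal entries has law $N(0,2)$. For each fixed $A$, all these differences exceed $d^{-A-2}$ in absolute value with probability $1-O(d^{-A})$. In that case Theorem B.2 shows that, after reordering and changing signs, each $g_i$ is negligibly close to the $i$-th standard basis vector. Together with (1), this shows that
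$$\frac1n\sum_u\Bigl(\langle g_i,y_u\rangle-\frac{\bar x_i(u)}{\sqrt{a_1}}\Bigr)^2\quad\text{is negligible for every }i.\tag{3}$$

*The signs.* Suppose that $u\in U$ and $\widehat X_{ui}\ne u_i$. Since $a_1\le1$, either $|\bar x_i(u)-u_i|\ge1/2$ or the summand in (3) is at least $1/4$. By (2), Markov's inequality and Lemma 4.6, the first case covers w.o.p. at most a fraction $4rs/d+n^{-1/4}$ of $V$, simultaneously for all $i$. By (3), the second case covers a negligible fraction. As $A$ was arbitrary, the error bound holds w.o.p. The bound on $|U|$ follows from Lemmas 4.5 and 4.6.

*Running time.* Every ball has at most $(\Delta+1)^r=n^{o(1)}$ vertices. We can therefore construct $S$, and multiply a vector by $T$, in time $n^{1+o(1)}$.

Run $d^3$ rounds of orthogonal iteration on $T+I$ from a Gaussian start, once with one vector and once with $d+1$ vectors. The tangent of the initial angle to the target subspace is $n^{O(1)}$ w.o.p. By Theorem 4.9, each round multiplies it by at most $1-\Omega(1/d)$. This computes the span of $\widetilde V$ with negligible error, which does not affect (1). The remaining steps take time $n\,\mathrm{poly}(d)$. ∎

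### A.2 Proof of Theorem 4.3

Choose a constant $c$ so large that $\zeta=\zeta(c)$ satisfies
$$\zeta\ge0.9,\qquad\frac{c\zeta-\ln3}{c+1}\ge1-\frac\varepsilon4.$$
Let $p_0=(c+d^{-1/2})/\Delta$. Since $-\Delta\ln(1-p_0)\le c+1$, we can split the input into $R=\lfloor\mu/(c+1)\rfloor=O(d)$ independent copies of $G_{p_0}$. Run Algorithm 1 on each copy, using a fresh uniformly random renaming of the vertices within each run.

Call a run *good* if it satisfies the conclusions of Theorem 4.2. All runs are good w.o.p. The signed permutation aligning a good run with $X$ is unique, because $X^TX=nI$ and $\zeta\ge0.9$.

Take a column from each of two good runs. Their inner product has absolute value at least $(0.8-o(1))n$ if they estimate the same coordinate, and at most $(0.2+o(1))n$ otherwise. The algorithm can thus align every run with the first. It adds the aligned matrices and outputs the entrywise signs.

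For the analysis, align each good run $t$ with $X$ and define
$$\xi_t(u,i)=\widehat X^{(t)}_{ui}\,u_i\in\{-1,0,1\}.$$
Set $\xi_t\equiv0$ if run $t$ is not good. These arrays are independent for different $t$.

The random renaming makes each run equivariant in law under vertex permutations. The law of its input and the definition of goodness are invariant under translations and coordinate permutations. Hence the law of $\xi_t(u,i)$ is the same for all $(u,i)$. Averaging the conclusions of Theorem 4.2 over $(u,i)$ gives
$$\Pr[\xi_t(u,i)=0]\le1-\zeta+o(1),\qquad\Pr[\xi_t(u,i)=-1]=o(1).$$
Put $\theta=1-\zeta=e^{-c\zeta}$. Then $\mathbb E\,\theta^{\xi_t(u,i)}\le2\theta+o(1)\le3\theta$, so for large $d$
$$\Pr\Bigl[\sum_t\xi_t(u,i)\le0\Bigr]\le(3\theta)^R\le e^{-(1-\varepsilon/4)\mu+c}\le e^{-(1-\varepsilon/2)\mu}.$$
The expected number of vertices with a nonpositive sum in some coordinate is at most $dne^{-(1-\varepsilon/2)\mu}$. By Markov's inequality, this number exceeds $ne^{-(1-\varepsilon)\mu}$ with probability at most $de^{-\varepsilon\mu/2}\le d^{-A-1}$. When all runs are good, every other vertex is recovered correctly. This proves the first part.

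For the second part, thin the sample until $\mu=(1+\delta)\ln n$, and apply the first part with $\varepsilon=\delta/3$. Since $(1-\delta/3)(1+\delta)>1$, the number of wrong rows is less than one. ∎

### A.3 Proof of Proposition 4.4

*Part 1.* Fix $\eta>0$. Each component of the sample $H$ is dominated in size by a branching process with offspring law $\mathrm{Bin}(\Delta,1/\Delta)$. This law converges to Poisson$(1)$, whose process dies out almost surely. Hence there is a constant $K$ for which the expected fraction of vertices in components larger than $K$ is at most $\eta$. By Lemma 4.6, the actual fraction is at most $2\eta$ w.o.p.

Classify the other vertices by the isomorphism type of their rooted component. There are $O_K(1)$ classes. Translation invariance and Lemma 4.6 show that w.o.p. $|\sum_{u\in\mathcal C}u_i|\le n^{3/4}$ for every class $\mathcal C$ and every $i$.

Let $\psi$ be a uniformly random automorphism of $H$ that fixes the large components pointwise. Composing the hidden naming with $\psi^{-1}$ changes neither its law nor the algorithm's input. It therefore suffices to bound $\sum_uf_u\,\psi(u)_i$ for a fixed $f\in[-1,1]^V$.

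The large components contribute at most $2\eta n$. For any other vertex $u$, the image $\psi(u)$ is uniform in the class of $u$. The remaining sum thus has mean $O_K(n^{3/4})$.

The map $\psi$ consists of independent uniform permutations of isomorphic components and independent automorphisms of the components. A transposition, or a change of one automorphism, alters the sum by at most $4K$. Revealing these choices in turn and applying Azuma's inequality bounds the probability of a deviation $\eta n$ by $2e^{-\Omega(\eta^2n/K^2)}$. Take a union bound over the $d^2$ entries of $\widehat X^TX$, and then let $\eta\to0$.

*Part 2.* Let $N$ be the number of isolated vertices. Then $\mathbb EN=ne^{-\mu}\ge n^\delta$, and the hypothesis forces $p\le1/2$. Only adjacent vertices have dependent isolation events, so
$$\operatorname{Var}N\le\mathbb EN+n\Delta e^{-2\mu}\frac p{1-p}=o\bigl((\mathbb EN)^2\bigr).$$
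Thus $N=(1+o(1))ne^{-\mu}$ with probability $1-o(1)$.

Condition on the sample, the names of its nonisolated vertices, and the algorithm's output. The remaining names are assigned by a uniformly random bijection. For a fixed signed permutation, at least $d^2$ isolated vertices are located correctly with probability at most
$$\binom N{d^2}\frac{(N-d^2)!}{N!}=\frac1{(d^2)!}.$$
There are only $2^dd!$ signed permutations, and $d^2=o(N)$. ∎

### A.4 Proof of Lemma 4.1

The values at $j=0,1$ and the case $h=0$ are immediate. Fix a $j$-set $J$ with $2\le j\le d/2$, and draw an $h$-set one element at a time.

Suppose that $j\ge3h$. Whatever the earlier choices were, the last element lies in $J$ with probability at least $(j-h)/d\ge2h/d$. It lies outside $J$ with probability at least $(d/2-h)/d\ge2h/d$. One of these two outcomes makes the intersection odd.

Suppose instead that $j<3h$, and let $N$ be the size of the intersection. Then
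$$\Pr[N=1]\ge\mathbb EN-\mathbb E[N(N-1)]\ge\frac{hj}d\Bigl(1-\frac{hj}d\Bigr)\ge\frac{2h}d\bigl(1-3d^{-1/3}\bigr).$$
This proves the first part.

For the second part, comparison with sampling with replacement gives, uniformly in $j$,
$$1-\omega_j(s)=\frac{1+(1-2j/d)^s}2+O(1/d).$$
At every level $j>d/50$ we have $(1-2j/d)^s\le0.96$, because either $j\le d/2$ or $s$ is odd. ∎

### A.5 Proof of Lemma 4.5

*Growth of a typical ball.* Put $d'=\lfloor d-\sqrt d\rfloor$ and $b=\lfloor d^{1/4}\rfloor$. We grow a tree of depth $r$ from $u$ in $H_0$. Each node carries a set of free coordinates, and all coordinates are free at the root.

At a node $v$, choose $d'$ free coordinates and test the $\binom{d'}s$ edges at $v$ that flip $s$ of them. Keep the edges present in $H_0$, or the first $b$ if there are more. Their other endpoints are the children of $v$. Each child inherits the free set of $v$, minus all coordinates flipped by any kept edge. Since $rsb\le\sqrt d$, enough free coordinates always remain.

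Associate with $v$ the subcube of points that agree with $v$ outside its free set. The edges tested at $v$ lie in this subcube and contain $v$. The children's subcubes are disjoint subsets of it that avoid $v$. Hence no vertex is repeated and no edge is tested twice.

The tree is therefore a Galton–Watson tree with offspring law
$$\min\Bigl\{\mathrm{Bin}\Bigl(\tbinom{d'}s,\tfrac c\Delta\Bigr),\,b\Bigr\}.$$
This law converges to Poisson$(c)$, has bounded variance, and has mean $\nu=c(1-O(d^{-1/2}))$. In particular, $\nu^r=(1-o(1))c^r$.

Fix an integer $K$. By Theorem B.3 and convergence of the offspring law, there is a constant $j_0$ such that, for large $d$, generation $j_0$ has at least $K$ nodes with probability at least $\zeta(c)-2/K$. The number of depth-$r$ descendants of $K$ such nodes has mean $K\nu^{r-j_0}$ and variance $O(K\nu^{2(r-j_0)})$. By Chebyshev's inequality, it is at least $K\nu^{r-j_0}/2\ge c^r/d$ with probability $1-O(1/K)$. Letting $d\to\infty$ and then $K\to\infty$ proves the first claim.

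*An upper bound for all balls.* Let $N_j$ count the vertices at distance $j$ from $u$ in $H_0$. Given the breadth-first exploration up to depth $j$, the variable $N_{j+1}$ is dominated by $\mathrm{Bin}(\Delta N_j,c/\Delta)$. For $\theta\ge0$, this gives
$$\mathbb Ee^{\theta N_{j+1}}\le\mathbb Ee^{c(e^\theta-1)N_j}.$$
Set $\gamma=\min\{c-1,1\}/4$ and $\theta_j=\gamma c^{-j}(1+c^{-j})$. Since $e^\theta-1\le\theta+\theta^2$ on $[0,1]$,
$$c(e^{\theta_{j+1}}-1)\le\gamma c^{-j}\bigl(1+(1+4\gamma)c^{-j-1}\bigr)\le\theta_j.$$
By induction, $\mathbb Ee^{\theta_jN_j}\le e^{\theta_0}\le2$. Hence $\Pr[N_j>d^{3/2}c^j]\le2e^{-\gamma d^{3/2}}$. A union bound over $u$ and $j\le r$ shows that w.o.p. every ball has at most $d^2c^r$ vertices.

On this event, column $v$ of $S$ has at most $|B(v)|\le d^2c^r$ nonzero entries, each at most $dc^{-r}$. Its sum is at most $d^3$, and its squared norm is at most $d^4c^{-r}$. Every row sum is at most $1$, so the Schur test gives $\|S\|^2\le d^3$. ∎

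### A.6 Proof of Lemma 4.6

The variables $f_u$ and $f_v$ are independent when $u$ and $v$ are at distance greater than $2r+1$ in $G$. The variance of the average is therefore at most $(\Delta+1)^{2r+1}/n=n^{-1+o(1)}$. Chebyshev's inequality gives the second claim. ∎

### A.7 Proof of Lemma 4.7

We first replace a single factor. Let $F,F'$ be fixed $n\times n$ matrices with operator norms at most $\alpha$ and column norms at most $\beta\le\alpha$. If $\xi_e$ is the indicator of $e\in H_j$, then
$$F(P_j-P)F'^T=-\frac1{2\Delta}\sum_{e\in E}\Bigl(\frac{\xi_e}q-1\Bigr)(Fb_e)(F'b_e)^T.$$
The summands are independent and have mean zero. Since $\|Fb_e\|,\|F'b_e\|\le2\beta$ and $\Delta q=1/d$, each has norm at most $2d\beta^2$. The first variance term in Theorem B.1 is at most
$$\frac{4\beta^2}{4\Delta^2q}\,\|FLF^T\|\le2d\alpha^2\beta^2,$$
because $\|L\|\le2\Delta$. The same bound holds for the second. Theorem B.1 now gives
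$$\Pr\bigl[\|F(P_j-P)F'^T\|\ge d^3\alpha\beta\bigr]\le2ne^{-d^2/2}.\tag{4}$$

Condition on an $H_0$ satisfying the bounds of Lemma 4.5, and expand
$$S(P_1\cdots P_\ell-P^\ell)S^T=\sum_{j=1}^\ell(SP_1\cdots P_{j-1})\,(P_j-P)\,(SP^{\ell-j})^T.$$
The symmetric matrices $P$ and $P_i$ always have absolute column sums, and hence operator norms, at most $\Lambda=1+d\Delta$. Given $H_1,\dots,H_{j-1}$, we can therefore apply (4) to the $j$-th term with
$$\alpha=d^{3/2}\Lambda^\ell,\qquad\beta=d^2c^{-r/2}\Lambda^\ell.$$
With overwhelming probability, the whole sum has norm at most
$$\ell d^{13/2}\Lambda^{2\ell}c^{-r/2}=\exp\bigl(O(\log^{5/2}d)-\Omega(\log^3d)\bigr),$$
which is negligible. Taking symmetric parts gives $T\approx SP^\ell S^T$.

Finally, $SP^\ell S^T-WW^T=SP^\ell(I-\Phi\Phi^T)S^T$. By Lemmas 4.1 and 4.5, this matrix has norm at most $d^3(0.99)^\ell$, which is also negligible. ∎

### A.8 Proof of Lemma 4.8

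The $(J,J')$ entry of $\Phi^TS^TS\Phi$ is
$$\frac1n\sum_u(S\chi_J)(u)\,(S\chi_{J'})(u).$$
By translation invariance, the expected summand at $u$ is $\chi_J(u)\chi_{J'}(u)$ times its value at the all-ones vertex. The entry thus has mean $a_{|J|}$ if $J=J'$, and mean zero otherwise. Lemma 4.6 gives
$$\mathbb E\bigl\|\Phi^TS^TS\Phi-\operatorname{diag}(a_{|J|})\bigr\|_F^2\le k^2n^{-1+o(1)}\le n^{-0.7+o(1)}.$$
By Markov's inequality, this Frobenius norm is at most $n^{-1/4}$ w.o.p. The matrix $W$ is obtained from $S\Phi$ by multiplying column $J$ by $(1-\omega_{|J|}(s))^{\ell/2}\le1$. This proves the first claim.

Given $H_0$, let $h\le2rs$ be the Hamming distance between two independent uniform points of $B(u)$. Expanding the square in the definition of $a_j$ and averaging over all $j$-sets $J$ gives
$$a_j=\mathbb E\bigl[\mathbf 1_{u\in U}\,(1-2\omega_j(h))\bigr].$$
By Lemma 4.1,
$$(1-4rs/d)\,a_0\le a_1\le a_0,\qquad a_j\le a_1\quad(2\le j\le d/50).$$
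Consequently $t_1=a_1(1-s/d)^\ell=(1-o(1))a_0$. We also obtain
$$t_0\ge a_1\ge\frac{t_1}{1-s/d}\ge\Bigl(1+\frac1d\Bigr)t_1,\qquad t_j\le a_1\Bigl(1-\frac{3s}{2d}\Bigr)^\ell\le\Bigl(1-\frac1{2d}\Bigr)t_1.$$
∎

### A.9 Proof of Theorem 4.9

Assume the conclusions of Lemmas 4.7 and 4.8. The matrices $WW^T$ and $W^TW$ have the same nonzero eigenvalues. By Theorem B.2, the eigenvalues of $T$ are, up to negligible errors, the $k$ numbers $t_{|J|}\in[0,1]$ together with zeros.

Since $t_1=\Omega(1)$, the second through $(d+1)$-st eigenvalues are negligibly close to $t_1$. All the others are at distance $\Omega(1/d)$ from $t_1$.

Let $Z=SX/\sqrt{a_1n}$. Its columns are the level-one columns of $W$ divided by $\sqrt{t_1}$. Since $\|W\|=O(1)$, the two lemmas give
$$Z^TZ\approx I,\qquad TZ\approx WW^TZ\approx t_1Z.$$
On the orthogonal complement of the columns of $\widetilde V$, the operator $T-t_1I$ has an inverse of norm $O(d)$. Therefore $(I-\widetilde V\widetilde V^T)Z\approx0$.

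It follows that $C=\widetilde V^TZ$ satisfies $Z\approx\widetilde VC$ and $C^TC\approx I$. By the polar decomposition, $C\approx O^T$ for some orthogonal matrix $O$. Hence $\widetilde V\approx ZO$. ∎

## B Useful Theorems

**Theorem B.1** (Matrix Bernstein inequality [12]). *Let $M_e$ be independent, mean-zero, real $n\times n$ matrices with $\|M_e\|\le K$. Suppose that $\|\sum_e\mathbb EM_eM_e^T\|$ and $\|\sum_e\mathbb EM_e^TM_e\|$ are both at most $\sigma^2$. Then, for $t>0$,*
$$\Pr\Bigl[\Bigl\|\sum_eM_e\Bigr\|\ge t\Bigr]\le2n\exp\Bigl(-\frac{t^2/2}{\sigma^2+Kt/3}\Bigr).$$

**Theorem B.2** (Weyl; Davis–Kahan). *Let $M,M'$ be symmetric matrices with $\|M-M'\|\le\eta$. Their ordered eigenvalues differ by at most $\eta$. If a group of consecutive eigenvalues of $M$ is separated from the others by $\gamma>2\eta$, then the corresponding spectral projections of $M$ and $M'$ differ by at most $2\eta/\gamma$ in operator norm.*

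**Theorem B.3** (Galton–Watson processes). *Suppose that the offspring law has mean $\nu>1$ and finite variance $\sigma^2$. The size of generation $j$ has mean $\nu^j$ and variance at most $\sigma^2\nu^{2j}/(\nu(\nu-1))$. Almost surely on the event of survival, the generation sizes tend to infinity.*
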